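# Convergence of Two Modified Prediction-Correction Methods for Pseudomonotone Variational Inequalities: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Buranakorn, Farajzadeh and Plubtieng stated that two prediction-correction methods converge to a solution of any solvable, continuous, pseudomonotone variational inequality. We show that this theorem is false for both methods, even for a strongly monotone linear mapping of the plane. We add a safeguard and give a short proof of the stated conclusion for the safeguarded methods, under the original hypotheses and for all the original parameters. For the unchanged methods, under the parameter restriction $m_1+m_2^2<2$, the same argument shows that the residual at the first predictor tends to zero and gives conditions for the iterates to converge to a solution.

**Keywords:** counterexample, extra-gradient method, forward-backward splitting method, pseudomonotone, variational inequality

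## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$. The variational inequality problem asks for $x^*\in\Omega$ with

$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

We write $S$ for its solution set and $P$ for the projection onto $\Omega$.

The projection method of Goldstein [6] and Levitin and Polyak [9] iterates the map $x\mapsto P[x-\beta F(x)]$. It can diverge for monotone $F$. Korpelevich [8] used this step only as a prediction and followed it by a correction. Corrections with a computed step length were developed by Sun [11], Solodov and Tseng [10], and He, Yuan and Zhang [7], among others. Sun's results already cover continuous pseudomonotone mappings. Cai, Gu and He [3] analysed the two usual correction directions together.

Bnouhachem et al. [1] introduced an additional projection. Following them, Buranakorn, Farajzadeh and Plubtieng [2] proposed a forward-backward (FB) method and an extra-gradient (EG) method, both based on the two predictors

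$$y^k=P[x^k-\beta_kF(x^k)],\qquad z^k=P[y^k-\beta_kF(y^k)].$$

Their main result [2, Theorem 3.10] asserts that $\{x^k\}$ converges to a solution if $F$ is pseudomonotone and $S\ne\emptyset$. Continuity of $F$ is assumed implicitly.

**That theorem is false, so it cannot be proved as stated.** For $\Omega=\mathbb R^2$ and $F(t,s)=(t,s/2)$, both methods can generate $x^k=(1,(-0.35)^k)$, although $S=\{0\}$ (Example 1). The proof in [2] identifies $\|x^k-y^k\|$ with $\|y^k-z^k\|$, and in this example only the latter tends to zero. We know of no earlier correction.

We prove two replacements, both for continuous pseudomonotone $F$ with $S\neq\emptyset$.

- Theorem 3.5 keeps the hypotheses, the parameter ranges and the conclusion of [2, Theorem 3.10], and adds a safeguard to the algorithm.
- Theorem 3.6 keeps the algorithm. If the line search parameters satisfy $m_1+m_2^2<2$, then the residual at $y^k$ tends to zero, and $\{x^k\}$ converges to a solution whenever $\liminf\|x^k-y^k\|=0$.

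The proofs use no result of [2] and no Lipschitz condition. They rest on one contraction inequality for both methods, adapted from [3, 7], and on the observation that the rule for enlarging $\beta_k$ disposes of small steps. Section 4 gives the counterexample and shows the limits of Theorem 3.6.

## 2 Preliminaries

**Definition 2.1** The mapping $F$ is *pseudomonotone* if, for $x,y\in\Omega$,

$$(x-y)^TF(y)\ge0\ \Rightarrow\ (x-y)^TF(x)\ge0.$$

Throughout, $F$ is continuous and pseudomonotone and $S\neq\emptyset$. Pseudomonotonicity is used only through

$$(z-x^*)^TF(z)\ge0,\quad\forall z\in\Omega,\ x^*\in S. \tag{2.1}$$

The projection is characterized by

$$(v-P[v])^T(w-P[v])\le0,\quad\forall v\in\mathbb R^n,\ w\in\Omega. \tag{2.2}$$

Two immediate consequences, for $v,v'\in\mathbb R^n$ and $w\in\Omega$, are

$$\|P[v]-w\|^2\le\|v-w\|^2-\|v-P[v]\|^2, \tag{2.3}$$

$$\|P[v]-P[v']\|^2\le(v-v')^T(P[v]-P[v']). \tag{2.4}$$

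In particular, $P$ is nonexpansive. For $\beta>0$, the residual $e(x,\beta)=x-P[x-\beta F(x)]$ is continuous in $x$, and by (2.2) it vanishes exactly on $S$. Thus $S$ is closed.

**Lemma 2.2** (see [5]) *For $x\in\Omega$, $f\in\mathbb R^n$ and $t>0$, the number $\|x-P[x-tf]\|$ lies between $\|x-P[x-f]\|$ and $t\|x-P[x-f]\|$.*

*Proof.* Put $a=x-P[x-tf]$ and $b=x-P[x-f]$. By (2.2), $(a-tf)^T(a-b)\le0$ and $(b-f)^T(b-a)\le0$. Adding $t$ times the second inequality to the first gives $(a-tb)^T(a-b)\le0$. By the Cauchy–Schwarz inequality, $(\|a\|-t\|b\|)(\|a\|-\|b\|)\le0$. ∎

## 3 Main Results

We first state the algorithm of [2] and its safeguarded form.

**Algorithm 3.1** [2]

*Step 1.* Choose $x^0\in\Omega$, $m_1\in(0,1)$, $m_2\in(0,\sqrt2)$ and $\gamma\in(0,2)$. Set $\beta=1$ and $k=0$.

*Step 2.* Put $x=x^k$. If $e(x,1)=0$, stop with the solution $x$.

*Step 3.* Compute $y=P[x-\beta F(x)]$ and $z=P[y-\beta F(y)]$. If $y=z$, stop with the solution $y$. Otherwise put

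$$\Delta=\beta\big[(y-z)^T(F(x)-F(y))-(x-y)^T(F(y)-F(z))\big]$$

and test whether

$$r:=\frac{\beta\|F(y)-F(z)\|}{\|y-z\|}\le m_1, \tag{3.1}$$

$$|\Delta|\le m_2^2\|y-z\|^2. \tag{3.2}$$

If either test fails, *reject* $\beta$: replace it by $\frac34\beta\min\{1,m_1/r\}$, where $m_1/0=\infty$, and repeat Step 3.

*Step 4.* Put

$$g=y-z-\beta(F(y)-F(z)),\qquad\alpha=\frac{(x-z)^Tg}{\|g\|^2},\qquad x^{k+1}=P[x-\gamma\alpha d],$$

where $d=g$ in the FB method and $d=\beta F(z)$ in the EG method.

*Step 5.* If $2r\le m_2$, replace $\beta$ by $2\beta/m_2$. Increase $k$ by one and go to Step 2.

**Algorithm 3.2** Fix any $\sigma>0$. Proceed as in Algorithm 3.1, but when $\beta$ has passed (3.1) and (3.2), act as follows.

(a) If $(x-z)^Tg>\sigma\|g\|\,\|x-y\|$, perform Step 4 unchanged.

(b) If not, but

$$\beta\|F(x)-F(y)\|\le m_1\|x-y\|, \tag{3.3}$$

perform Step 4 with the pair $(x,y)$ in place of $(y,z)$.

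(c) Otherwise reject $\beta$ as in Step 3.

Case (b) is the one-predictor step of [7]. The safeguard needs no further projection or evaluation of $F$ per trial value of $\beta$. In both algorithms, $\beta_k,y^k,z^k$ denote the values accepted in iteration $k$, and $g_k,\alpha_k$ denote those used in Step 4.

**Remark 3.1** To study convergence we have set the stopping tolerance of [2] to zero. We stop when $y=z$ because $r$ and $\alpha$ are then undefined. There are also two discrepancies within [2].

- The denominator of $\alpha$ is printed without its square in the algorithm. We follow [2, (3.17) and (3.19)].
- The estimate [2, (3.15)] applies the test (3.2) to $\Delta'=\Delta-\beta(y-z)^T(F(y)-F(z))$ rather than to $\Delta$. We call this version of the test (3.2′), and we cover both versions.

Example 1 refutes the theorem under each of these readings.

The first lemma treats both methods, and both cases (a) and (b), since it assumes no relation between $x$ and $y$. For $x=y$ the computation is known [3, 7]; see also [4, Lemma 3.3].

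**Lemma 3.2** *Let $x,y\in\Omega$, $\beta>0$ and $z=P[y-\beta F(y)]$. Define $g,\alpha,d$ as in Step 4, and suppose that $g\ne0$ and $\alpha\ge0$. Then $x^+=P[x-\gamma\alpha d]$ satisfies, for every $x^*\in S$,*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\gamma(2-\gamma)\alpha^2\|g\|^2-\|x-x^+-\gamma\alpha g\|^2. \tag{3.4}$$

*Proof.* Take $w=x^*$ for the FB method and $w=x^+$ for the EG method. In both cases

$$d^T(x^+-x^*)-g^T(x^+-z)=\beta F(z)^T(z-x^*)+(y-\beta F(y)-z)^T(z-w),$$

which is nonnegative by (2.1) and (2.2). Using (2.3), this inequality and $g^T(x-z)=\alpha\|g\|^2$, we get

$$\begin{aligned}\|x^+-x^*\|^2-\|x-x^*\|^2&\le-\|x-x^+\|^2-2\gamma\alpha\,d^T(x^+-x^*)\\&\le-\|x-x^+\|^2+2\gamma\alpha\,g^T(x-x^+)-2\gamma\alpha^2\|g\|^2.\end{aligned}$$

Completing the square gives (3.4). ∎

The next two lemmas control the step size.

**Lemma 3.3** *Let $K\subset\Omega\setminus S$ be compact. There are $c,\delta>0$ such that, for $x\in K$ and $0<\beta\le\delta$, the predictors satisfy*

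$$\min\{\|x-y\|,\|y-z\|\}\ge c\beta,\qquad 2r\le m_2,$$

*and both algorithms accept $\beta$. In particular, every line search is finite.*

*Proof.* Take a compact neighbourhood $K'$ of $K$ in $\Omega$ that misses $S$. On $K'$ we have $\|e(\cdot,1)\|\ge c>0$ and $\|F\|\le C$ for some constants $c,C$. Lemma 2.2 and nonexpansiveness give

$$c\beta\le\|e(w,\beta)\|\le C\beta,\quad\forall w\in K',\ 0<\beta\le1.$$

So for small $\beta$, uniformly in $x\in K$, the points $y,z$ lie in $K'$, and $\|x-y\|$ and $\|y-z\|$ lie in $[c\beta,C\beta]$. By uniform continuity on $K'$, the vectors $\beta(F(x)-F(y))$ and $\beta(F(y)-F(z))$ are uniformly $o(\beta)$ as $\beta\to0$. Hence $r=o(1)$ and $\Delta,\Delta'=o(\beta^2)$. Thus (3.1), (3.2), (3.2′), (3.3) and $2r\le m_2$ all hold for small $\beta$.

For the last assertion take $K=\{x^k\}$ and note that a rejection multiplies $\beta$ by at most $3/4$. ∎

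**Lemma 3.4** *Consider an infinite run of either algorithm in which $\|x^k-x^*\|$ is nonincreasing for every $x^*\in S$ and*

$$\min\{\|x^k-y^k\|,\|y^k-z^k\|\}\to0. \tag{3.5}$$

*If $\{x^k\}$ does not converge to a solution, then $\liminf\beta_k>0$ and $\liminf\|x^k-y^k\|>0$.*

*Proof.* If a cluster point $x^*$ of $\{x^k\}$ were in $S$, then $\|x^k-x^*\|$ would decrease to zero. So the closure $K$ of the bounded sequence $\{x^k\}$ misses $S$. Take $c,\delta$ from Lemma 3.3 and put $q=2/m_2>1$.

Whenever $\beta_k\le\delta/q$, Step 5 proposes $q\beta_k\le\delta$, and this value is accepted. So if $\beta_k\le\delta$, then $\beta_j\in(\delta/q,\delta]$ for some $j\ge k$. At such an index the minimum in (3.5) is at least $c\delta/q$, which can happen only finitely often. Hence, for all large $k$, we have $\beta_k>\delta$ and, by Lemma 2.2, $\|x^k-y^k\|\ge\|e(x^k,\delta)\|\ge c\delta$. ∎

We can now prove the corrected convergence theorem.

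**Theorem 3.5** *Let $F$ be continuous and pseudomonotone with $S\ne\emptyset$. Let $m_1\in(0,1)$, $m_2\in(0,\sqrt2)$, $\gamma\in(0,2)$ and $\sigma>0$. For both the FB and the EG method, with either (3.2) or (3.2′), Algorithm 3.2 stops at a solution or generates a sequence $\{x^k\}$ that converges to a solution.*

*Proof.* In case (a), $\alpha\|g\|>\sigma\|x-y\|$. In case (b), (3.3) gives $(x-y)^Tg\ge(1-m_1)\|x-y\|^2$ and $\|g\|\le2\|x-y\|$. In both cases, therefore, $g_k\ne0$ and

$$\alpha_k\|g_k\|\ge\min\{\sigma,(1-m_1)/2\}\,\|x^k-y^k\|.$$

In an infinite run, (3.4) now shows that $\|x^k-x^*\|$ is nonincreasing for every $x^*\in S$ and that $\sum_k\|x^k-y^k\|^2<\infty$. By Lemma 3.4, $\{x^k\}$ converges to a solution. ∎

The same lemmas show what remains true without the safeguard.

**Theorem 3.6** *Let $F$ be continuous and pseudomonotone with $S\ne\emptyset$. Suppose that $m_1+m_2^2<2$, or that (3.2′) is used in place of (3.2). Then Algorithm 3.1 stops at a solution or generates infinite sequences with the following properties.*

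*(i) For both methods, $\{x^k\}$ is bounded and $e(y^k,1)\to0$. In particular, every cluster point of $\{y^k\}$ is a solution.*

*(ii) For both methods, $\{x^k\}$ converges to a solution if $\liminf\|x^k-y^k\|=0$. When $\{\beta_k\}$ is bounded, this condition is also necessary.*

*(iii) For the EG method, $\{x^k\}$ converges to a solution if*

$$\liminf_{k\to\infty}\ell_k<1,\qquad\text{where }\ \ell_k=\frac{\beta_k\|F(x^k)-F(y^k)\|}{\|x^k-y^k\|}.$$

*Proof.* By (2.4), $\|y-z\|^2\le(y-z)^T\big(x-y-\beta(F(x)-F(y))\big)$. Therefore

$$(x-z)^Tg\ge2\|y-z\|^2+\Delta'\ge\kappa\|y-z\|^2,$$

where $\kappa=2-m_1-m_2^2>0$ under (3.1) and (3.2), and $\kappa=2-m_2^2>0$ under (3.2′). Thus $g\ne0$. Since $\|g\|\le2\|y-z\|$, we get $\alpha\ge\kappa/4$ and $\alpha\|g\|\ge\frac\kappa2\|y-z\|$.

In an infinite run, (3.4) shows that $\|x^k-x^*\|$ is nonincreasing for every $x^*\in S$ and that both subtracted terms tend to zero. Hence $\{x^k\}$ is bounded,

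$$y^k-z^k\to0,\qquad x^k-x^{k+1}\to0, \tag{3.6}$$

and Lemma 3.4 applies. Moreover, Lemma 2.2 gives

$$\|e(y^k,1)\|\le\max\{1,1/\beta_k\}\,\|y^k-z^k\|, \tag{3.7}$$

$$\|x^k-y^k\|\le\max\{1,\beta_k\}\,\|e(x^k,1)\|. \tag{3.8}$$

(i) If $\liminf\beta_k>0$, use (3.6) and (3.7). Otherwise $x^k\to x^*\in S$ by Lemma 3.4. Then (3.7) still covers the indices with $\beta_k\ge1$, and along the other indices $y^k\to x^*$ by (3.8).

(ii) Sufficiency follows from Lemma 3.4 and necessity from (3.8).

(iii) Put $w^k=P[x^k-\beta_kF(z^k)]$. Since $\gamma\alpha_k\ge\gamma\kappa/4$, Lemma 2.2 and (3.6) give $x^k-w^k\to0$. Also $\|w^k-y^k\|\le\beta_k\|F(x^k)-F(z^k)\|$, so

$$(1-\ell_k)\|x^k-y^k\|\le\|x^k-w^k\|+m_1\|y^k-z^k\|\to0.$$

Thus $\liminf\|x^k-y^k\|=0$, and (ii) applies. ∎

## 4 Numerical experiments

The following runs of Algorithm 3.1 are computed exactly. Points of $\mathbb R^2$ are written $(t,s)$.

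**Example 1** (Counterexample to [2, Theorem 3.10]). Let $\Omega=\mathbb R^2$, $F(t,s)=(t,s/2)$ and $x^0=(1,1)$. Then $F$ is strongly monotone and $S=\{0\}$. Take $m_1=0.9$ and $m_2=0.3$, as in the experiments of [2], and $\gamma=1.8$. At $x=(1,s)$ with $s\neq0$ and $\beta=1$,

$$y=(0,s/2),\quad z=(0,s/4),\quad r=\tfrac12,\quad\Delta=0,\quad g=\beta F(z)=(0,s/8),\quad\alpha=6.$$

Both tests hold, and $\beta$ remains $1$ because $2r>m_2$. Both methods move to $(1,(1-\frac34\gamma)s)$. Therefore

$$x^k=\big(1,(-0.35)^k\big)\to(1,0)\notin S.$$

Since $\|e(x^k,1)\|\ge1$, the stopping test of [2] is never met for any tolerance below $1$.

The discrepancies in Remark 3.1 do not affect the failure. With the unsquared denominator, the next point is $(1,(1-\frac3{32}\gamma|s|)s)$, so $s$ stays in $(0,1]$ and the first coordinate stays $1$. With (3.2′) we have $\Delta'=-\frac12\|y-z\|^2$, and the same runs occur for $m_2=3/4$.

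Here $\ell_k\to1$, so the constant $1$ in Theorem 3.6(iii) is sharp.

**Example 2** (Theorem 3.6(iii) fails for the FB method). Let $\Omega=[0,\infty)\times\mathbb R$ and $F(t,s)=(1,s/2)$. Then $F$ is monotone and $S=\{0\}$. With the starting point and parameters of Example 1, the values of $y,z,r,\Delta,g,\alpha$ are unchanged. The FB iterates again tend to $(1,0)$, although $\ell_k\le\frac12$.

**Example 3** (The restriction $m_1+m_2^2<2$ cannot be dropped under (3.2)). Let $\Omega=\mathbb R^2$ and $F(t,s)=(\frac34t-s,\ s)$, which is strongly monotone. Take $m_1=\frac34$, $m_2^2=\frac54$ and $x^0=(4,15)$. For $\beta=1$,

$$y=(16,0),\quad z=(4,0),\quad r=\tfrac34,\quad|\Delta|=180=m_2^2\|y-z\|^2,\quad g=(3,0),\quad\alpha=0.$$

Both tests hold and $2r>m_2$. The same iteration repeats forever, with $e(y^k,1)=(12,0)$.

**Example 4** (The predictors in Theorem 3.6(i) need not converge). Let $\Omega=\mathbb R^2$ and consider the monotone mapping

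$$F(t,s)=\big(\max\{t,0\},\ \max\{s/2,\,2s/7\}\big).$$

Take $x^0=(1,1)$, $m_1=\frac23$, $m_2=\frac87$ and $\gamma=\frac32$, so that $m_1+m_2^2<2$. At $x=(1,s)$, the value $\beta=1$ is accepted if $s>0$, and $\beta=\frac74$ is accepted if $s<0$. In both cases $y=(1-\beta,s/2)$, $r=\frac12$ and $\Delta=0$. Both methods move to $(1,-s/8)$, and Step 5 multiplies $\beta$ by $\frac74$.

When $s>0$, the trial values $\frac{49}{16}$ and $\frac74$ both give $r=\frac78$, and they are reduced to $\frac74$ and $1$ respectively. So $\beta_k$ alternates between $1$ and $\frac74$, and $\{y^k\}$ has the two cluster points $(0,0)$ and $(-\frac34,0)$.
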